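# A Short Proof of Sublinear Mean-Congestion Regret for Online VNF Placement

Claude

*Autonomous unpublished manuscript*

**Abstract—Wang, Wu, Le and Lau place virtualized network functions with an $\epsilon_t$-greedy algorithm that learns the background traffic of a datacenter. Their main theorem asserts sublinear regret even when the feasible placements change over time. We give a short proof from one counting inequality and the strong law of large numbers. It covers every exploration constant in $(0,1)$, arbitrary feasible input traffic, and background traffic that is i.i.d. over time with finite means. Two points in the statement must be made precise: congestion is evaluated at the mean background rates, and ties are broken by ignoring links that no feasible placement uses. We show that regret can be linear if either convention is dropped. We also show that no single rate smaller than $o(T)$ holds for all inputs.**

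## I. Introduction

A service chain is a sequence of virtualized network functions (VNFs), such as firewalls and load balancers, through which traffic must pass. When its instances run on different servers, the chain competes for bandwidth with other workloads. An operator learns how busy a link is only by sending traffic across it, so placing the instances is a bandit problem.

Wang, Wu, Le and Lau [1] propose an algorithm that tries a random placement in slot $t$ with probability $c/t$, and otherwise takes the placement that currently looks best. Their main result [1, Theorem 6] is that its expected regret is sublinear. The argument combines a logarithmic lower bound on the number of measurements of every link [1, Lemma 5] with the Chernoff–Hoeffding bound.

That lower bound presumes that every link can be explored in every slot. However, the usable links depend on the demand, the server capacities and the previous placement, and some may be usable rarely or never. This leads to the following question:

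*Can sublinear regret be proved without any lower bound on how often a link is measured?*

It can, because a link affects the decision only while it is available. Our results are as follows.

▷ We prove the theorem by counting the slots in which an available link has few measurements (Theorem 1). The proof needs no concentration inequality, no gap between the best and second-best placements, and no bound on the background traffic. Stable and varying inputs are handled together.

▷ Theorem 1 evaluates congestion at the mean background rates, which are the quantities that the algorithm and the proof in [1] estimate. It also specifies how ties are broken. The displayed definition of regret in [1] uses realized rates, and *with that literal definition the theorem is false* (Theorem 3). It does hold under a premise used tacitly in [1], by the same short proof (Corollary 2).

▷ We show that unrestricted tie-breaking can cause linear regret (Theorem 4), and that the conclusion $o(T)$ cannot be improved in general (Theorem 5). In particular, the logarithmic rate announced in [1] does not hold.

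Sec. II discusses earlier work and Sec. III sets up the model. Sec. IV contains the algorithm and the entire proof. The counterexamples, on which the proof does not depend, are in Sec. V, and Sec. VI concludes.

## II. Related Work

Robbins [2] obtained optimal long-run reward by sampling each arm infinitely often, at vanishing frequency, and applying the law of large numbers. Bather [3] studied randomized rules of this kind. Auer *et al.* [4] and Chang [5] give finite-time analyses of $\epsilon_t$-greedy, using Bernstein's inequality for the sample counts and Hoeffding's inequality for the estimates. All of these works have a fixed set of arms, each of which is sampled infinitely often. That property can fail in the placement problem.

Changing action sets are studied under the name of sleeping bandits, for example by Kleinberg *et al.* [6] and Huang *et al.* [7]. Their results for stochastic rewards concern confidence-bound algorithms and Thompson sampling. Åkerblom *et al.* [8] study network bottlenecks and distinguish the expected maximum from the maximum of expectations. This distinction underlies our Theorem 3. Chen *et al.* [9] treat objectives that are not determined by the means.

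Our proof keeps Robbins's use of the law of large numbers and replaces infinite sampling by a count. The ingredients are classical. Charging poorly informed rounds to a finite supply of early samples is familiar from Kearns and Singh [10]. The passage from a convergent series to a vanishing average is Kronecker's lemma, and the independence of adaptively selected observations goes back to Doob [11]. We prove these steps where they are needed, and quote only the strong law and bounded convergence. We know of no earlier complete proof for the algorithm of [1] with changing feasible sets.

## III. Problem Model

### A. System Model

We follow [1]. There are $U$ servers and a set $E$ of $L=U(U-1)$ directed links. Server $u$ has capacity $C_u$. There are finitely many VNFs, and an instance of VNF $i$ occupies $r_i>0$ units of capacity and processes traffic at rate at most $b_i$. A *placement* specifies the number of instances of each VNF on each server.

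In slot $t$, the input rate, the provisioned instance counts and the previous placement determine a set $\chi_t$ of feasible placements. At most $M$ instances may migrate per slot. We assume $\chi_t\ne\emptyset$, as the algorithm requires. A placement $X\in\chi_t$ puts a known load $y_e(X,t)\ge0$ on link $e$, and *uses* $e$ if this load is positive. The capacity constraints give

$$|\chi_t|\le K:=\prod_{u,i}\Big(1+\frac{C_u}{r_i}\Big),\qquad y_e(X,t)\le B:=\max_v\sum_i\frac{b_iC_v}{r_i}.$$

These are the only consequences of the constraints that the proof uses. The feasible sets and loads may otherwise depend on the past in any way, so the provisioning algorithm of [1] plays no role. A link is *available* in slot $t$ if some member of $\chi_t$ uses it, and $A_t$ denotes the set of available links.

Let $\mathcal H_t$ be the history up to the exploration decision in slot $t$, including $\chi_t$ and the loads. After a placement $X_t$ is chosen, a nonnegative vector $l(t)$ of background rates is drawn from a fixed unknown distribution, independently of everything so far. Its mean $\bar l$ is finite, and its coordinates may be correlated. The operator *measures* $l_e(t)$ exactly when $X_t$ uses $e$.

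### B. Problem Formulation

The congestion of $X$ under background rates $w\ge0$ is

$$f_t(X,w)=\max_{e\in E}\big(y_e(X,t)+w_e\big).\tag{1}$$

It lies between $\max_e w_e$ and $B+\max_e w_e$, so two placements differ in congestion by at most $B$.

Let $g_t(X,w)$ be the same maximum taken over $A_t$ only, with an empty maximum equal to $0$. Unavailable links carry no service traffic, and hence

$$f_t(X,w)=\max\Big\{g_t(X,w),\ \max_{e\notin A_t}w_e\Big\}.\tag{2}$$

The second term does not depend on $X$. Table I collects the notation.

**TABLE I: NOTATION**

| Symbol | Meaning |
|---|---|
| $\chi_t,\ A_t$ | feasible placements and available links in slot $t$ |
| $L$ | number of links |
| $K,\ B$ | bounds on the number of placements and on the loads |
| $l(t),\ \bar l,\ \tilde l$ | realized, mean and estimated background rates |
| $f_t,\ g_t$ | congestion over all links and over available links |
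| $G_t,\ X_t$ | greedy and chosen placements |

## IV. Online Algorithm for VNF Placement

### A. Online VNF Placement

Alg. 1 restates [1, Alg. 2]. The estimate $\tilde l_e$ is the average of the measurements of $e$ so far, and is an arbitrary nonnegative number before the first one. A placement is *dominated* by $G$ if every link it uses is also used by $G$.

> **Algorithm 1: Placement in slot $t$, with parameter $0<c<1$**
>
> 1. Choose $G_t\in\chi_t$ minimizing $g_t(\cdot,\tilde l)$.
> 2. With probability $1-c/t$, set $X_t=G_t$.
> 3. Otherwise *explore*: draw $X_t$ uniformly from the members of $\chi_t$ not dominated by $G_t$. If there are none, set $X_t=G_t$.
> 4. Measure the links used by $X_t$ and update their averages.

In [1], step 1 takes the minimizer of $f_t(\cdot,\tilde l)$, and ties are not discussed. By (2), our $G_t$ is such a minimizer, so step 1 only adds a rule for ties. It imposes no restriction when the minimizer is unique or when all links are available. The fallback in step 3 covers the case in which the resampling loop of [1] would not terminate.

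### B. Analysis of Algorithm 1

**Definition of Regret.** As in [1], the baseline chooses the best placement reachable from the algorithm's own previous placement. The *mean-congestion regret* is

$$R(T)=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=f_t(X_t,\bar l)-\min_{Y\in\chi_t}f_t(Y,\bar l)\in[0,B].$$

The *realized-rate regret* $R^{\rm real}(T)$ is defined in the same way, with $\phi_t(X)=\mathbb E[f_t(X,l(t))\mid\mathcal H_t]$ in place of $f_t(X,\bar l)$. It corresponds to the literal reading of [1, Eq. (14)]. Its terms also lie in $[0,B]$.

**Analysis of Regret.** Let $Z_{e,1},Z_{e,2},\dots$ be the successive measurements of link $e$. If there are only finitely many, continue the list with fresh independent draws from the same distribution.

This sequence is i.i.d. with mean $\bar l_e$. Indeed, whether slot $t$ supplies the $n$th measurement is decided before $l(t)$ is drawn, and the earlier measurements are known by then. Thus, whichever slot or fresh draw supplies $Z_{e,n}$, its conditional law given the earlier terms is the law of $l_e(1)$. The strong law of large numbers therefore gives

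$$D_m:=\max_{e\in E}\ \sup_{n\ge m}\Big|\frac1n\sum_{j=1}^nZ_{e,j}-\bar l_e\Big|\longrightarrow0\quad\text{almost surely as }m\to\infty.\tag{3}$$

**Theorem 1.** *In the model of Sec. III, for every $c\in(0,1)$, the mean-congestion regret of Alg. 1 satisfies $\mathbb E[R(T)]=o(T)$.*

*Proof:* Fix $m\ge1$. Call slot $t$ *ready* if every link in $A_t$ has already been measured at least $m$ times. Let $q_t$ be the probability that slot $t$ is not ready.

*Most slots are ready.* Put $\gamma=\min\{1-c,\ c/K\}$. Given $\mathcal H_t$, each $e\in A_t$ is measured in slot $t$ with probability at least $\gamma/t$. If $G_t$ uses $e$, the probability is at least $1-c$. If not, some undominated placement uses $e$, and it is drawn with probability at least $c/(Kt)$.

So a slot that is not ready supplies one of the first $m$ measurements of some link with conditional probability at least $\gamma/t$. The whole run contains at most $mL$ such measurements. Taking expectations,

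$$\sum_{t\ge1}\frac{\gamma\,q_t}{t}\le mL.\tag{4}$$

For any $s$ we have $\frac1T\sum_{t\le T}q_t\le\frac sT+\sum_{t>s}\frac{q_t}{t}$. Letting $T\to\infty$ and then $s\to\infty$ shows that $\frac1T\sum_{t\le T}q_t\to0$.

*In a ready slot, the greedy placement is nearly optimal.* Every estimate on $A_t$ is then within $D_m$ of its mean. Hence, for every $Y\in\chi_t$,

$$g_t(G_t,\bar l)\le g_t(G_t,\tilde l)+D_m\le g_t(Y,\tilde l)+D_m\le g_t(Y,\bar l)+2D_m.$$

By (2), also $f_t(G_t,\bar l)\le f_t(Y,\bar l)+2D_m$.

A slot that explores or is not ready costs at most $B$, so

$$\mathbb E[\Delta_t]\le B\Big(\frac ct+q_t\Big)+\mathbb E\min\{B,2D_m\}.\tag{5}$$

Averaging over $t\le T$ gives $\limsup_T\mathbb E[R(T)]/T\le\mathbb E\min\{B,2D_m\}$. The right side tends to $0$ as $m\to\infty$, by (3) and bounded convergence. ■

The proof in [1] attributes every suboptimal greedy choice to an estimation error exceeding a small constant. Whenever this premise holds for the realized-rate objective, our proof gives the literal statement as well.

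**Corollary 2.** *Suppose there is $\delta>0$ such that $G_t$ minimizes $\phi_t$ over $\chi_t$ whenever all estimates on $A_t$ are within $\delta$ of their means. Then $\mathbb E[R^{\rm real}(T)]=o(T)$.*

*Proof:* A ready slot without exploration now costs nothing unless $D_m>\delta$. So (5) holds for the terms of $R^{\rm real}$, with last summand $B\,\mathbb P(D_m>\delta)$. This tends to $0$ by (3). ■

## V. Discussions

We now show why Theorem 1 takes the form it does. The examples satisfy the placement constraints of [1] and work for every $c\in(0,1)$. In all of them the initial estimates are zero, the chain has two VNFs that preserve the flow rate, and $M=1$.

Secs. V-A and V-C use the following *two-placement network*. Three servers have capacities $2,1,1$, and $r_1=2$, $r_2=1$, $b_1=b_2=2$. At input rate $2$, one instance of each VNF is provisioned. The first fills server 1, and the second runs on server 2 or 3. Both choices are feasible in every such slot, and they put load $2$ on link $a=(1,2)$ or on link $z=(1,3)$, respectively. The other links have no background traffic and are never used. This already contradicts [1, Lemma 5].

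### A. Realized Background Rates

**Theorem 3.** *There is an instance with constant input and bounded, independent link traffic on which Alg. 1 has $\mathbb E[R^{\rm real}(T)]=T/10-o(T)$.*

*Proof:* In the two-placement network, let $l_a\equiv1$. Let $l_z$ equal $4$ with probability $0.3$, and $0$ otherwise. Then

$$f_t(a,\bar l)=3,\qquad f_t(z,\bar l)=3.2,$$

whereas

$$\phi_t(a)=0.7\cdot3+0.3\cdot4=3.3,\qquad \phi_t(z)=0.7\cdot2+0.3\cdot6=3.2.$$

By Theorem 1, the expected number of slots using $z$ is $o(T)$. Every other slot adds $0.1$ to $R^{\rm real}$. ■

Here $f_t(\cdot,\tilde l)=g_t(\cdot,\tilde l)$ throughout, so the example applies to [1, Alg. 2] under any rule for ties.

### B. Handling Ties

**Theorem 4.** *If step 1 may return any minimizer of $f_t(\cdot,\tilde l)$, then some instance and some rule for ties give $\mathbb E[R(T)]=\Omega(T)$.*

*Proof:* Take three servers of unit capacity, one unit-size instance of each VNF, and input rate $1$. A placement is identified with the link it uses. In each slot it can stay fixed or move one step around the cycle

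$$(1,2),\ (1,3),\ (2,3),\ (2,1),\ (3,1),\ (3,2).$$

Let $a=(1,2)$ have background rate $0$ or $2$ with equal probability. Let the opposite link $z=(2,1)$ have rate $1$, and all other links rate $0$. Start at $a$, and break ties in favor of a placement farthest from $a$ on the cycle.

With positive probability, slot 1 explores, stays at $a$ and measures $2$, and slots 2, 3 and 4 do not explore. Until $a$ is used again, its estimated congestion is $3$, while all other placements are tied at $2$. Hence $X_4=z$.

Independently, with probability at least $1-\sum_{t\ge5}\frac{c^2}{t(t+1)}>0$, no two consecutive later slots both explore. Each departure from $z$ is then followed by an immediate return, so at least half of the slots $4,\dots,T$ use $z$. Each of these has regret $1$, since the mean congestion is $2$ at $z$ and $1$ at its neighbors. ■

### C. The Growth Rate of Regret

**Theorem 5.** *In the two-placement network there is a bounded background distribution for which $R=R^{\rm real}$ and Alg. 1 satisfies the following.*

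*(i) With constant input rate $2$, $\mathbb E[R(T)]=\Omega(T^{1-c})$.*

*(ii) For every positive function $\rho(T)=o(T)$, some input sequence gives $\limsup_T\mathbb E[R(T)]/\rho(T)=\infty$.*

*Proof:* Let $l_a\equiv1$. Let $l_z$ equal $2$ with probability $1/4$, and $0$ otherwise. At input rate $2$, the used link is always a most congested one. Under both definitions of regret, choosing $a$ therefore costs $1/2$ and choosing $z$ costs nothing.

Let the input rate be $2$ in the first two slots. With some probability $p>0$, slot 1 uses $a$, and slot 2 uses $z$ and measures $2$. After this, every slot with input rate $2$ uses $a$ until one of them explores. Since $1-c/t\ge(1-1/t)^c$, slots $s+1,\dots,s'$ contain no exploration with probability at least $(s/s')^c$.

For constant input, this gives $\mathbb E[R(T)]\ge p\,(2/T)^c\,(T-2)/2$, proving (i).

For (ii), choose integers $T_1\ge2$ and $T_{k+1}\ge2T_k$ with $\rho(2T_k)\le4^{-k}T_k$ for all $k$. After slot 2, let the input rate be $2$ on the blocks $(T_k,2T_k]$ and $0$ elsewhere. A slot with zero input gives no measurement and no regret. The first $k$ blocks contain no exploration with probability at least $2^{-k}$. Therefore

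$$\mathbb E[R(2T_k)]\ge p\,2^{-k}\,T_k/2\ge p\,2^{k-1}\rho(2T_k).$$

Letting $k\to\infty$ proves (ii). ■

Part (i) rules out the logarithmic bounds in [1, Theorem 3] and [1, Sec. VII].

## VI. Concluding Remarks

With ties broken on the available links, the placement algorithm of [1] has sublinear mean-congestion regret whenever the background traffic is i.i.d. over time with finite means. The reason is inequality (4): a link cannot remain both available and poorly measured for a positive fraction of the time. The law of large numbers handles the remaining slots. A general guarantee for realized-rate regret, or a fixed sublinear rate for all inputs, would require a different algorithm.

## References

[1] X. Wang, C. Wu, F. Le, and F. C. M. Lau, "Online Learning-Assisted VNF Service Chain Scaling with Network Uncertainties," in *Proc. of IEEE CLOUD*, 2017.

[2] H. Robbins, "Some Aspects of the Sequential Design of Experiments," *Bulletin of the American Mathematical Society*, vol. 58, pp. 527–535, 1952.

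[3] J. Bather, "Randomised Allocation of Treatments in Sequential Trials," *Advances in Applied Probability*, vol. 12, no. 1, pp. 174–182, 1980.

[4] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time Analysis of the Multiarmed Bandit Problem," *Machine Learning*, vol. 47, pp. 235–256, 2002.

[5] H. S. Chang, "An Asymptotically Optimal Strategy for Constrained Multi-armed Bandit Problems," arXiv:1805.01237, 2018.

[6] R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma, "Regret Bounds for Sleeping Experts and Bandits," *Machine Learning*, vol. 80, pp. 245–272, 2010.

[7] Z. Huang, B. Hu, and J. Pan, "Worst-Case Regret Bounds for Combinatorial Thompson Sampling in Sleeping Semi-Bandits," arXiv:2605.09277, 2026.

[8] N. Åkerblom, F. S. Hoseini, and M. Haghir Chehreghani, "Online Learning of Network Bottlenecks via Minimax Paths," arXiv:2109.08467, 2021.

[9] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu, "Combinatorial Multi-Armed Bandit with General Reward Functions," in *Advances in Neural Information Processing Systems*, 2016.

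[10] M. Kearns and S. Singh, "Near-Optimal Reinforcement Learning in Polynomial Time," *Machine Learning*, vol. 49, pp. 209–232, 2002.

[11] J. L. Doob, "Note on Probability," *Annals of Mathematics*, vol. 37, no. 2, pp. 363–367, 1936.
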